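# Quantum Spectrum Testing on an Unknown Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Donnell and Wright proved that testing whether a $d$-dimensional state $\rho$ is maximally mixed takes $\Theta(d/\epsilon^2)$ copies. We extend this theorem to states supported on an unknown subspace of $\mathbb C^d$, and we close the gaps in their other two testing theorems.

- Testing whether $\rho$ is maximally mixed on some $r$-dimensional subspace takes $\Theta(r/\epsilon^2)$ copies if $d<(1+\epsilon^2)r$. It takes $\Theta(r/\epsilon^2+(r/\epsilon)^{4/3})$ copies if $d\ge(1+K\epsilon^2)r$, where $K$ is a universal constant.
- Rank at most $r$ can be tested in every dimension with $O(\min\{r^2/(\epsilon\log^2r),\ r^2/(\epsilon^2\log^4r)\})$ copies. This improves on $O(r^2/\epsilon)$ and matches a lower bound of Wang up to a constant factor.
- Distinguishing a uniform spectrum on $r$ values from one on $r+\Delta$ values takes $\Theta(r^2/\Delta)$ copies for $1\le\Delta\le r$, with no $r^{o(1)}$ loss.

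The upper bounds come from a dimension-free variance inequality in Kerov's algebra of observables. The lower bounds come from comparing two ways of growing a Young diagram.

## 1 Introduction

Suppose a device prepares a state $\rho\in\mathbb C^{d\times d}$ that is meant to occupy only $r$ of the $d$ available dimensions. We might ask whether it really does so, or whether it is spread evenly over those dimensions. If the subspace is not specified, both questions concern only the eigenvalues of $\rho$. We study them in the standard testing model, with arbitrary joint measurements allowed.

**Definition 1.1.** An *$\epsilon$-tester* for a set of states $\mathcal P$ measures $\rho^{\otimes n}$ and then accepts or rejects. With probability at least $2/3$, it must accept if $\rho\in\mathcal P$ and reject if $\rho$ has trace distance at least $\epsilon$ from $\mathcal P$. The least possible $n$ is the *copy complexity*.

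### 1.1 The classical problems

Testing uniformity over a known set of size $r$ takes $\Theta(\sqrt r/\epsilon^2)$ samples [Pan08]. Batu and Canonne [BC17] observed that the problem is harder when the set is unknown. Its complexity is then $\Theta(\sqrt r/\epsilon^2+r^{2/3}/\epsilon^{4/3})$ [DKS18].

The classical counterpart of rank is support size. Building on Wu and Yang [WY19], Ferreira Pinto and Harms [FH24] tested support size by thresholding an unbiased estimate of a smoothed count of the support. An optimal tester is due to Wang [Wan26b].

### 1.2 Related work

Our starting point is the following.

**Theorem 1.2** ([OW15, Theorems 1.10–1.12]).

1. Testing whether $\rho=I/d$ has copy complexity $\Theta(d/\epsilon^2)$.
2. Testing rank at most $r$ with one-sided error has copy complexity $\Theta(r^2/\epsilon)$. With two-sided error, $\Omega(r/\epsilon)$ copies are needed.
3. For $1\le\Delta\le r$, distinguishing uniform spectra on $r$ and $r+\Delta$ values takes between $r^{2-o(1)}/\Delta$ and $O(r^2/\Delta)$ copies.

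The upper bound in item 1 extends to testing equality with any known state [BOW19], and nearly instance-optimal bounds are known for that problem [OWad25].

Unknown subspaces behave differently. Fanizza, O'Donnell and Wadhwa [FOW26] showed that $\Omega(d^{4/3})$ copies are needed to distinguish a random normalized projector from a marginal of a random pure state. They remark that tuning the dimensions gives $\Omega(d^{4/3}/\epsilon^{2/3})$ for $\epsilon\gtrsim d^{-1/4}$. We use the same pair of ensembles and obtain the optimal dependence on $\epsilon$.

In the other direction, the order-3 Rényi entropy can be estimated to accuracy $\delta$ from $O(d^{4/3}/\delta^{2/3}+d^{2/3}/\delta^2)$ copies [AISW20]. Detecting a nonuniform spectrum this way calls for $\delta\approx\epsilon^2$. The resulting bound has an $\epsilon^{-4}$ term and depends on $d$ rather than $r$.

For item 2, nearly quadratic two-sided lower bounds were proved in [FOW26, LJ26, Wan26a]. The strongest is Wang's.

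**Theorem 1.3** ([Wan26a, Theorem 5.22]). For all sufficiently large $r$ and all $\epsilon$ below a universal constant, an $\epsilon$-tester for rank at most $r$ that works in every dimension needs
$$\Omega\left(\frac{r^2}{\epsilon\log^2r\cdot\max\{1,\epsilon\log^2r\}}\right)$$
copies.

The upper bound against which [Wan26a] compares this is still the $O(r^2/\epsilon)$ of [OW15]. One can also test rank by estimating the whole spectrum. Improving on [PSTW26], Bakshi, Singh and Tan [BST26] do this with $O(d^2\min\{(\epsilon\log d)^{-2},(\epsilon\log d)^{-4}\})$ copies. That meets Theorem 1.3 only for constant $\epsilon$ and $d=O(r)$. Their version with $r$ in place of $d$ assumes that the rank is at most $r$, which is the very property being tested.

### 1.3 Our results

For a nonempty $S\subseteq[d]$, let $\mathsf{Mix}_S$ be the set of states that are maximally mixed on some subspace whose dimension lies in $S$. For $\gamma>0$, let $r_\gamma$ be the largest $s\in S$ with $(1+\gamma)s\le d$. Put $r_\gamma=0$ if there is no such $s$.

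**Theorem 1.4.** There are universal constants $K,\epsilon_0>0$ such that the following holds. Let $r=\max S\ge2$ and $0<\epsilon\le\epsilon_0$. The copy complexity of testing $\mathsf{Mix}_S$ is
$$O\left(\frac r{\epsilon^2}+\Big(\frac{r_{\epsilon^2}}{\epsilon}\Big)^{4/3}\right)\qquad\text{and}\qquad\Omega\left(\frac r{\epsilon^2}+\Big(\frac{r_{K\epsilon^2}}{\epsilon}\Big)^{4/3}\right).$$

The case $S=\{d\}$ is the mixedness theorem of [OW15]. Other choices give:

| Dimension of the subspace | Ambient dimension | Copy complexity |
|---|---|---|
| exactly $r$ | $r\le d<(1+\epsilon^2)r$ | $\Theta(r/\epsilon^2)$ |
| exactly $r$ | $d\ge(1+K\epsilon^2)r$ | $\Theta(r/\epsilon^2+(r/\epsilon)^{4/3})$ |
| at most $r$ | every $d\ge r$ | $\Theta(r/\epsilon^2+(r/\epsilon)^{4/3})$ |

Thus $\Theta(\epsilon^2r)$ spare dimensions raise the exponent of $r$ from $1$ to $4/3$. We do not determine the complexity inside the window between the first two rows.

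Our second result is an optimal rank tester.

**Theorem 1.5.** For all $d\ge r\ge2$ and $0<\epsilon<1$, rank at most $r$ can be $\epsilon$-tested with
$$O\left(\frac{r^2}{\epsilon\log^2r\cdot\max\{1,\epsilon\log^2r\}}\right)$$
copies. The implied constant is universal.

With Theorem 1.3, this determines the dimension-independent copy complexity of rank testing up to a constant factor. It also shows that two-sided error beats one-sided error for every $\epsilon$, however small. The saving is a factor between $\log^2r$ and $\log^4r$.

The third result is a by-product of the lower bound in Theorem 1.4.

**Theorem 1.6.** For $1\le\Delta\le r$, distinguishing uniform spectra on $r$ and $r+\Delta$ values requires more than $r^2/(400\Delta)$ copies. The copy complexity is therefore $\Theta(r^2/\Delta)$.

### 1.4 Overview of our techniques

Our testers estimate sums $\sum_if(x_i)$, where the $x_i$ are rescaled eigenvalues. As in [OW15, AISW20], the central characters $p^\sharp_j$ supply unbiased estimators. The difficulty is to bound their variance.

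The papers [BST26, CGW26] do this through the quantum Hoeffding decomposition of [GB10], whose terms they control by scalar derivatives of $f$. We begin with a Poissonized form of the same decomposition, but keep its terms as divided differences. For rank testing, $f$ is one minus a Fejér kernel in the variable $\sqrt x$. A contour integral in that variable then bounds the variance using only $\sum_i\min\{x_i,B\}$, for a suitable cutoff $B$. Neither the dimension nor the largest eigenvalue appears. We therefore never have to learn and remove the large eigenvalues, as is done in [BST26].

For the lower bounds, both distributions on Young diagrams can be generated one box at a time, by reweighting Kerov's transition measure. We apply the chain rule for relative entropy to these two growth processes. Each step costs only the *square* of the discrepancy between the weights. This takes the place of the cancellations in the expansions of [OW15, FOW26].

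## 2 Preliminaries

Write $\eta_1\ge\dots\ge\eta_d$ for the spectrum of $\rho$, and $\mathsf{Unif}_s$ for the uniform distribution on $[s]$. Vectors are padded with zeros when necessary. By [OW15, Section 2.2], the trace distance to a unitarily invariant property equals the least total variation distance between sorted spectra. In particular, the distance to rank at most $r$ is $\sum_{i>r}\eta_i$.

### 2.1 Partitions and polynomials

A Young diagram $\lambda$ has $\ell(\lambda)$ rows and $\dim\lambda$ standard tableaux. The box in row $i$ and column $j$ has *content* $c(\square)=j-i$. We write $p_k$, $h_k$ and $s_\lambda$ for the power sum, complete homogeneous and Schur polynomials, and $N^{\downarrow j}=N(N-1)\cdots(N-j+1)$. For $\lambda\vdash n$,
$$s_\lambda(1^a)=\frac{\dim\lambda}{n!}\prod_{\square\in\lambda}(a+c(\square)).\tag{1}$$

For $\lambda\vdash N$, the *central character* is $p_j^\sharp(\lambda)=N^{\downarrow j}\chi_\lambda(j,1^{N-j})/\dim\lambda$. It is defined to be zero when $j>N$. Note that $|p_j^\sharp(\lambda)|\le N^j$.

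The *divided difference* of an entire function $g(z)=\sum_jg_jz^j$ is
$$g[y_1,\dots,y_k]=\sum_{j\ge k-1}g_j\,h_{j-k+1}(y_1,\dots,y_k)=\frac1{2\pi i}\oint\frac{g(z)\,dz}{\prod_l(z-y_l)},\tag{2}$$
where the contour winds once around each $y_l$. The points need not be distinct.

### 2.2 Weak Schur sampling

Weak Schur sampling on $\rho^{\otimes n}$ measures the isotypic component $\lambda\vdash n$ for the action of $\mathfrak S_n$. The next two facts are from [OW15, Sections 2.3–2.7, 4.2 and 4.5].

**Fact 2.1.**

1. The outcome $\lambda$ has probability $\dim\lambda\cdot s_\lambda(\eta)$. Call this law $\mathrm{SW}^n_\eta$, or $\mathrm{SW}^n_s$ when $\eta=\mathsf{Unif}_s$.
2. A tester for a unitarily invariant problem may be assumed to see only $\lambda$.
3. The number of rows $\ell(\lambda)$ is distributed as the length of a longest strictly decreasing subsequence among $n$ independent letters drawn from $\eta$.
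4. For $\lambda\sim\mathrm{SW}^n_s$ and an integer $1\le H\le s$, both $\Pr[\lambda_1\ge H]$ and $\Pr[\ell(\lambda)\ge H]$ are at most $(2e^2n/H^2)^H$.

**Fact 2.2.** Let $r\ge2$ and $0\le\gamma\le1/2$. Let $\eta$ consist of $\lfloor r/2\rfloor$ pairs of entries $(1\pm2\gamma)/r$, together with one entry $1/r$ if $r$ is odd. Then $d_{\chi^2}(\mathrm{SW}^n_\eta,\mathrm{SW}^n_r)\le\exp((4n\gamma^2/r)^2)-1$.

*Sampling at rate $n$* means drawing $N\sim\mathrm{Poisson}(n)$ and applying weak Schur sampling to $N$ copies. In this setting we always write $x_i=n\eta_i$. By Markov's inequality, a tester with total rate at most $n$ and error at most $1/4$ can be cut off after $12n$ copies, and its error is then at most $1/3$.

### 2.3 Kerov's transition measure

**Fact 2.3** ([Ker93]; see also [Bia98]). Let $\lambda\vdash m$. The numbers
$$\mu_\lambda(\square)=\frac{\dim(\lambda+\square)}{(m+1)\dim\lambda}$$
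form a probability distribution on the boxes that can be added to $\lambda$. Under it, $\mathbf E[c(\square)]=0$ and $\mathbf E[c(\square)^2]=m$.

## 3 Estimating sums over the spectrum

Let $f(z)=\sum_{j\ge1}f_jz^j$ have real coefficients with $|f_j|\le A^j/j!$ for some $A$. Define
$$\widehat f(\lambda)=\sum_{j\ge1}f_j\,p^\sharp_j(\lambda).$$
The sum is finite for each $\lambda$.

### 3.1 A variance inequality

**Theorem 3.1.** If $\lambda$ is sampled at rate $n$, then $\mathbf E[\widehat f(\lambda)]=\sum_if(x_i)$ and
$$\mathbf{Var}[\widehat f(\lambda)]\le\sum_{k\ge1}(k-1)!\sum_{i_1\le\dots\le i_k}x_{i_1}\cdots x_{i_k}\,f'[x_{i_1},\dots,x_{i_k}]^2.\tag{3}$$

*Proof.* Assume first that $f$ is a polynomial. Work in a basis where $X=n\rho$ is diagonal.

**The covariances.** Let $\mathsf P(\pi)$ be the operator that permutes tensor factors according to $\pi$. Let $T_j$ be the sum of $\mathsf P(\pi)$ over all $j$-cycles in $\mathfrak S_j$, and put $A_j=T_j/(j-1)!$. For an injection $\iota:[j]\to[N]$, let $A_j^\iota$ denote $A_j$ acting on the registers listed by $\iota$.

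The sum $\sum_\iota A_j^\iota$ is $N^{\downarrow j}$ times the average over a conjugacy class. It therefore acts on the $\lambda$-component as the scalar $p_j^\sharp(\lambda)$. Since $\operatorname{tr}(A_j\rho^{\otimes j})=p_j(\eta)$ and $\mathbf E[N^{\downarrow j}]=n^j$, we get $\mathbf E[p_j^\sharp]=p_j(x)$. This gives the mean.

For $0\le k\le j$, set
$$A_{j,k}=\operatorname{tr}_{k+1,\dots,j}\big(A_j(I^{\otimes k}\otimes X^{\otimes(j-k)})\big).$$
Consider pairs of injections $\iota:[j]\to[N]$ and $\kappa:[l]\to[N]$ whose images share exactly $k$ points. There are $N^{\downarrow(j+l-k)}j^{\downarrow k}l^{\downarrow k}/k!$ such pairs. The operators $A_j$ and $A_l$ commute with permutations of their registers, so every such pair satisfies
$$\operatorname{tr}(\rho^{\otimes N}A_j^\iota A_l^\kappa)=n^{-(j+l-k)}\operatorname{tr}(X^{\otimes k}A_{j,k}A_{l,k}).$$
Sum over pairs and average over $N$. The term $k=0$ is the product of the means, and hence
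$$\mathbf{Var}[\widehat f]=\sum_{k\ge1}\frac1{k!}\operatorname{tr}(X^{\otimes k}D_k^2),\qquad D_k=\sum_{j\ge k}f_j\,j^{\downarrow k}A_{j,k}.\tag{4}$$

**The operators $D_k$.** Deleting $k+1,\dots,j$ from a $j$-cycle $\pi$ leaves a $k$-cycle $\pi'$. Let $g_t$ be the number of deleted elements between $t$ and $\pi'(t)$. The partial trace of $\mathsf P(\pi)(I^{\otimes k}\otimes X^{\otimes(j-k)})$ is then $\mathsf P(\pi')(X^{g_1}\otimes\dots\otimes X^{g_k})$.

Each choice of $\pi'$ and of $g_1,\dots,g_k\ge0$ with sum $j-k$ comes from exactly $(j-k)!$ cycles $\pi$. For a word $w\in[d]^k$, write $x_w=(x_{w_1},\dots,x_{w_k})$. We obtain
$$j^{\downarrow k}A_{j,k}|w\rangle=j\,h_{j-k}(x_w)\,T_k|w\rangle.$$
By (2), it follows that $D_k|w\rangle=f'[x_w]\,T_k|w\rangle$.

**Counting.** Divided differences are symmetric in their arguments, so
$$\operatorname{tr}(X^{\otimes k}D_k^2)=\sum_wx_{w_1}\cdots x_{w_k}\,f'[x_w]^2\,\langle w|T_k^2|w\rangle.$$
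The last factor counts the pairs of $k$-cycles whose product stabilizes $w$. It is at most $(k-1)!\,|\mathrm{Stab}(w)|$. The word $w$ has $k!/|\mathrm{Stab}(w)|$ rearrangements, so grouping the words by their multiset of letters turns (4) into (3).

**General $f$.** Apply the above to the Taylor truncations of $f$. Their estimators converge pointwise to $\widehat f$. They are bounded by $e^{AN}$, which is square integrable, so their means and variances converge. On the right of (3), the $k$-point divided differences are bounded uniformly by
$$\sum_{j\ge k}j|f_j|\binom{j-1}{k-1}n^{j-k}\le\frac{A^ke^{An}}{(k-1)!}.$$
Since $h_k(x)\le n^k$, dominated convergence applies on that side too. ∎

### 3.2 A smoothed count of the nonzero eigenvalues

Let $F(v)=(\sin v/v)^2$. For $\tau>0$, define
$$f_\tau(z)=1-F(\tau\sqrt z).$$
This function is entire and vanishes at $0$. Its $j$th coefficient has magnitude $2(2\tau)^{2j}/(2j+2)!$, so Theorem 3.1 applies.

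**Lemma 3.2.** For $x\ge0$, we have $\dfrac x{x+3/\tau^2}\le f_\tau(x)\le1$.

*Proof.* We need $F(v)(1+v^2/3)\le1$ for real $v$. If $v^2\ge3/2$, this follows from $F(v)\le1/v^2$. Otherwise, the Taylor bound $F(v)\le1-v^2/3+2v^4/45$ shows that the product is at most $1-v^4/15+2v^6/135\le1$. ∎

**Theorem 3.3.** Let $0<\tau\le1$ and $B>0$, and suppose that $\sum_i\min\{x_i,B\}\le B^2$. Then
$$\mathbf{Var}[\widehat{f_\tau}(\lambda)]=O\big(e^{6\tau\sqrt B}\big),$$
with a universal implied constant.

*Proof.* Put $\varphi(w)=f_\tau(w^2)=1-F(\tau w)$. For complex $v$ we have $|F(v)|\le2e^{2|\operatorname{Im}v|}/(1+|v|^2)$. By Cauchy's estimate on unit discs, $F'$ obeys the same bound up to a constant factor. Hence, for every $\beta>0$,
$$\int_{\operatorname{Im}w=\pm\beta}|\varphi'(w)|\,|dw|=O(e^{2\tau\beta}).\tag{5}$$

Fix $k$ and choose $\beta^2=2(B+k)$. Consider the boundary of the rectangle $|\operatorname{Re}w|\le R$, $|\operatorname{Im}w|\le\beta$. For large $R$, its image under $w\mapsto w^2$ winds twice around every $x_i$. Substitute $z=w^2$ in (2) and let $R\to\infty$. The contribution of the vertical sides tends to zero, leaving
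$$\big|f_\tau'[x_{i_1},\dots,x_{i_k}]\big|\le\frac1{4\pi}\int_{\operatorname{Im}w=\pm\beta}\frac{|\varphi'(w)|\,|dw|}{\prod_l|w^2-x_{i_l}|}.\tag{6}$$

On these two lines, both of the numbers $|w\pm\sqrt{x_i}|^2$ are at least $\beta^2$, and one of them is at least $x_i+\beta^2$. Therefore
$$\frac{x_i}{|w^2-x_i|^2}\le\frac{x_i}{\beta^2(x_i+\beta^2)}\le\frac{\theta_i}{\beta^2},\qquad\text{where }\theta_i=\min\{1,x_i/B\}.$$
Multiply (6) by $\sqrt{x_{i_1}\cdots x_{i_k}}$ and take the $\ell_2$ norm over $i_1\le\dots\le i_k$. Minkowski's integral inequality and (5) give
$$\sum_{i_1\le\dots\le i_k}x_{i_1}\cdots x_{i_k}\,f_\tau'[x_{i_1},\dots,x_{i_k}]^2\le O(e^{4\tau\beta})\,\beta^{-2k}h_k(\theta).$$

By hypothesis, $p_j(\theta)\le\sum_i\theta_i\le B$ for every $j\ge1$. Expanding $h_k$ in power sums,
$$k!\,h_k(\theta)\le\sum_{\pi\in\mathfrak S_k}B^{\#\mathrm{cycles}(\pi)}=B(B+1)\cdots(B+k-1)\le2^{-k}\beta^{2k}.$$
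Also $4\tau\beta\le6\tau\sqrt B+6\sqrt k$. The $k$th term of (3) is thus $O(e^{6\tau\sqrt B})\cdot2^{-k}e^{6\sqrt k}$, and the sum over $k$ converges. ∎

## 4 Mixedness on an unknown subspace

This section proves Theorem 1.4, with $K=10^6$ and $\epsilon_0=10^{-5}$. These constants are not optimized.

### 4.1 The upper bound

The tester uses three statistics:
$$V=\sum_{i=1}^d(\eta_i-1/d)^2,\qquad P=\sum_i\eta_i^2,\qquad W_s=\sum_i\eta_i(s\eta_i-1)^2.$$

**Lemma 4.1.** Each of the following can be achieved with probability at least $11/12$.

1. At rate $O(d/\epsilon^2)$, estimate $V$ to within $\frac1{20}\max\{V,\epsilon^2/d\}$.
2. At rate $O(t/\epsilon^2)$, estimate $P$ to within $\epsilon P/20$, provided $P\ge1/t$.
3. At rate $O(s/\epsilon^2+(s/\epsilon)^{4/3})$, estimate $W_s$ to within $\frac1{20}\max\{W_s,\epsilon^2\}$.

*Proof.* Let $g$ be a polynomial with $g(0)=0$. Theorem 3.1 with $f(z)=g(z/n)$ gives an unbiased estimator of $\sum_ig(\eta_i)$. Its variance is at most
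$$\sum_{k\ge1}\frac{(k-1)!}{n^k}\,\mathbf E\big[g'[\eta_{i_1},\dots,\eta_{i_k}]^2\big],\tag{7}$$
where the indices are drawn independently from $\eta$.

For item 1, take $g(y)=y^2-2y/d$, whose sum over the spectrum is $V-1/d$. Since $\eta_i\le1/d+\sqrt V$, the bound (7) is at most $4(V/d+V^{3/2})/n+4/n^2$.

For item 2, take $g(y)=y^2$. Then (7) is at most $4P^{3/2}/n+4/n^2$.

For item 3, take $g(y)=y(sy-1)^2$, and write $u_i=s\eta_i$ and $W=W_s$. The nonzero divided differences of $g'$ are
$$(u_i-1)(3u_i-1),\qquad s(3u_i+3u_j-4),\qquad3s^2.$$
We have $\mathbf E[(u_i-1)^2]=W$. If $u_i\ge2$, then $sW\ge u_i(u_i-1)^2\ge u_i^2/2$. Thus $u_i^2\le4+2sW$ for all $i$, and (7) is
$$O\left(\frac{W+sW^2}n+\frac{s^2(1+W)}{n^2}+\frac{s^4}{n^3}\right).$$

In each case, let $n$ be $C$ times the stated rate. The variance is then $O(1/C)$ times the square of the stated accuracy, and Chebyshev's inequality finishes the proof. ∎

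**Lemma 4.2.** For every positive integer $s$, we have $d_{\mathrm{TV}}(\eta,\mathsf{Unif}_s)\le2\sqrt{W_s}$.

*Proof.* Let $m$ be the number of entries with $\eta_i\ge1/(2s)$, and let $\zeta$ consist of $m$ entries equal to $1/s$. For both $i\le m$ and $i>m$, we have $|\eta_i-\zeta_i|\le2\eta_i|s\eta_i-1|$. Cauchy–Schwarz gives $\|\eta-\zeta\|_1\le2\sqrt{W_s}$. Comparing total masses,
$$\|\zeta-\mathsf{Unif}_s\|_1=|m/s-1|\le2\sqrt{W_s}.$$
Now apply the triangle inequality. ∎

Put $t=r_{\epsilon^2}$.

**Subspace Mixedness Tester.** Each estimate uses Lemma 4.1 on fresh copies.

1. If $r>t$, estimate $V$. Accept if $\widehat V\le3\epsilon^2/(2d)$.
2. If $t>0$, estimate $P$ and look for an $s\in S$ with $s\le t$ and $|s\widehat P-1|\le\epsilon/12$.
3. If such an $s$ exists, choose one and estimate $W_s$. Accept if $\widehat W_s\le\epsilon^2/8$.
4. Reject if no earlier step accepted.

Step 1 runs only when $d<(1+\epsilon^2)r$. The total rate is therefore $O(r/\epsilon^2+(t/\epsilon)^{4/3})$. With probability at least $3/4$, all the applicable guarantees of Lemma 4.1 hold. We assume that they do.

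**Completeness.** Let $\eta=\mathsf{Unif}_{s_0}$ with $s_0\in S$. If $s_0>t$, then $V=1/s_0-1/d<\epsilon^2/d$, and step 1 accepts.

If $s_0\le t$, then $P=1/s_0\ge1/t$, so $s_0$ itself qualifies in step 2. Any qualifying $s$ satisfies
$$|s/s_0-1|\le\frac{\epsilon/6}{1-\epsilon/12}\le\epsilon/4.$$
Hence $W_s\le\epsilon^2/16$, and step 3 accepts.

**Soundness.** Let $\rho$ be $\epsilon$-far from $\mathsf{Mix}_S$. If step 1 runs, then $d_{\mathrm{TV}}(\mathsf{Unif}_r,\mathsf{Unif}_d)<\epsilon^2\le\epsilon/4$, so $d_{\mathrm{TV}}(\eta,\mathsf{Unif}_d)\ge3\epsilon/4$. Cauchy–Schwarz gives $V\ge9\epsilon^2/(4d)$, and step 1 does not accept. By Lemma 4.2, $W_s\ge\epsilon^2/4$ for every $s\in S$, so step 3 does not accept either.

This proves the upper bound in Theorem 1.4.

### 4.2 The lower bound: overview

Following [FOW26], we compare a uniform spectrum with $\rho_{a,b}$, the marginal on $\mathbb C^a$ of a Haar-random unit vector $\psi\in\mathbb C^a\otimes\mathbb C^b$. Let $\mathrm Z^n_{a,b}$ be the law of weak Schur sampling on $\rho_{a,b}^{\otimes n}$, averaged over $\psi$.

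The average of $|\psi\rangle\langle\psi|^{\otimes n}$ is maximally mixed on $\mathrm{Sym}^n(\mathbb C^a\otimes\mathbb C^b)$. This space has dimension $\binom{ab+n-1}n$. By the Cauchy decomposition, its $\lambda$-component has dimension $s_\lambda(1^a)s_\lambda(1^b)$. Formula (1) now gives
$$\mathrm Z^n_{a,b}(\lambda)=\frac{(\dim\lambda)^2}{n!}\cdot\frac{\prod_{\square\in\lambda}(1+c(\square)/a)(1+c(\square)/b)}{\prod_{m=0}^{n-1}(1+m/(ab))}.\tag{8}$$
This is a $z$-measure of Kerov, Olshanski and Vershik [KOV04]. We also allow $b=\infty$, in which case (8) equals $\mathrm{SW}^n_a$.

The main step is the following comparison.

**Theorem 4.3.** Let $a,b\ge s$ be integers, with $b=\infty$ allowed, and let $1\le n\le s^2/400$. Then
$$d_{\mathrm{TV}}(\mathrm{SW}^n_s,\mathrm Z^n_{a,b})\le2n\left|\frac1a+\frac1b-\frac1s\right|+\frac{250\,n^{3/2}}{ab}+0.01.$$

We will choose $a$ and $b$ so that the first term nearly vanishes and $ab\approx s^2/\epsilon^2$.

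### 4.3 Proof of Theorem 4.3

Define
$$u(c)=1+\frac cs,\qquad v_m(c)=\frac{(1+c/a)(1+c/b)}{1+m/(ab)}.$$
Consider two Markov chains started at the empty diagram. From $\lambda\vdash m$, the first adds a box with probability $\mu_\lambda(\square)u(c(\square))$. The second adds it with probability $\mu_\lambda(\square)v_m(c(\square))$.

By Fact 2.3, these probabilities sum to one. They are also nonnegative. The first chain gives weight zero to opening row $s+1$, so it only meets contents $c\ge-s$. The same holds for the second chain with $\min\{a,b\}$ in place of $s$.

There are $\dim\lambda$ paths to a given $\lambda\vdash n$, and along each one the factors $\mu$ multiply to $\dim\lambda/n!$. By (8), the two laws at time $n$ are $\mathrm{SW}^n_s$ and $\mathrm Z^n_{a,b}$.

Set $H=\lceil10\sqrt n\rceil\le s$. Freeze each chain as soon as its first row or first column has length $H$. By Fact 2.1(4), the first chain freezes by time $n$ with probability at most $2(2e^2/100)^{10}<0.01$.

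At an unfrozen $\lambda\vdash m<n$, every addable box has $|c|\le10\sqrt n\le s/2$. Consequently $v_m(c)\ge1/5$ and $|c^2-m\,u(c)|\le100n$. Writing $g=1/a+1/b-1/s$, we have the identity
$$\Big(1+\frac m{ab}\Big)\big(v_m(c)-u(c)\big)=gc+\frac{c^2-m\,u(c)}{ab}.$$
Relative entropy is at most $\chi^2$-divergence. By Fact 2.3, the relative entropy between the two transitions out of $\lambda$ is therefore at most
$$\mathbf E_{\mu_\lambda}\left[\frac{(u(c)-v_m(c))^2}{v_m(c)}\right]\le10g^2m+\frac{10^5n^2}{(ab)^2}.$$

Frozen diagrams contribute nothing. The chain rule bounds the relative entropy between the two frozen paths by $5g^2n^2+10^5n^3/(ab)^2$. By Pinsker's inequality, these paths can be coupled to agree except with probability $2|g|n+250n^{3/2}/(ab)$. If they agree and never freeze, the original chains end at the same diagram. Adding the freezing probability completes the proof. ∎

### 4.4 Finishing the lower bound

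Our hard instances must be far from uniform spectra of *every* size. The next lemma reduces this to a single size.

**Lemma 4.4.** Suppose $\eta$ has exactly $a$ nonzero entries, all at least $1/(2a)$. Then $d_{\mathrm{TV}}(\eta,\mathsf{Unif}_s)\ge\frac13d_{\mathrm{TV}}(\eta,\mathsf{Unif}_a)$ for every $s$.

*Proof.* Let $\delta=d_{\mathrm{TV}}(\eta,\mathsf{Unif}_s)$. If $s\ge a$, then $\delta\ge(s-a)/s$. If $s<a$, then $\delta\ge(a-s)/(2a)$. In both cases $d_{\mathrm{TV}}(\mathsf{Unif}_s,\mathsf{Unif}_a)\le2\delta$, and the triangle inequality gives the claim. ∎

**Lemma 4.5.** Let $a\ge20$ and $3600a\le b<\infty$. With probability at least $0.9$, the spectrum of $\rho_{a,b}$ has distance at least $\sqrt{a/b}/360$ from every $\mathsf{Unif}_s$.

*Proof.* Write $\rho=\rho_{a,b}=M/\operatorname{tr}M$, where $M=GG^\dagger/b$ and $G$ is an $a\times b$ standard complex Gaussian matrix. For a fixed unit vector $y$, the number $y^\dagger My$ is an average of $b$ independent exponentials of mean one. So it deviates from $1$ by more than $\xi\le1$ with probability at most $2e^{-b\xi^2/4}$.

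Take $\xi=5\sqrt{a/b}$ and a union bound over a $1/4$-net of size $9^{2a}$. Except with probability $2e^{-a}$, we get $\|M-I\|_\infty\le10\sqrt{a/b}$. After normalizing,
$$\|a\rho-I\|_\infty\le30\sqrt{a/b}\le1/2.\tag{9}$$

The mean and variance of the purity are known exactly [Lub78, SC03]:
$$\mathbf E[\operatorname{tr}\rho^2]=\frac{a+b}{ab+1},\qquad\mathbf{Var}[\operatorname{tr}\rho^2]=\frac{2(a^2-1)(b^2-1)}{(ab+1)^2(ab+2)(ab+3)}\le\frac2{(ab)^2}.$$
Thus $\|\rho-I/a\|_2^2=\operatorname{tr}\rho^2-1/a$ has mean at least $0.9/b$. By Chebyshev's inequality, it is at least $1/(2b)$ except with probability $13/a^2$. When this and (9) both hold,
$$\frac12\|\rho-I/a\|_1\ge\frac{\|\rho-I/a\|_2^2}{2\|\rho-I/a\|_\infty}\ge\frac{\sqrt{a/b}}{120}.$$
By (9), Lemma 4.4 applies and gives the result. ∎

*Proof of the lower bound in Theorem 1.4.* Apply Fact 2.2 with $\gamma=5\epsilon$. That spectrum has distance at least $2\gamma/3$ from $\mathsf{Unif}_r$, so by Lemma 4.4 it is $\epsilon$-far from $\mathsf{Mix}_S$. Hence $\Omega(r/\epsilon^2)$ copies are needed.

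Now let $s=r_{K\epsilon^2}$. If $\epsilon^2s<1$, then $(s/\epsilon)^{4/3}\le r/\epsilon^2$ and we are done. Otherwise, set
$$\Delta=\lfloor K\epsilon^2s\rfloor,\qquad a=s+\Delta\le d,\qquad b=\lceil sa/\Delta\rceil.$$
These choices satisfy
$$\frac{K\epsilon^2}4\le\frac ab\le K\epsilon^2\le10^{-4},\qquad ab\ge\frac{s^2}{K\epsilon^2},\qquad\left|\frac1a+\frac1b-\frac1s\right|\le\Big(\frac\Delta{sa}\Big)^2\le\frac1{s^2}.$$

Embed $\rho_{a,b}$ in $\mathbb C^d$. By Lemma 4.5, it is $\epsilon$-far from $\mathsf{Mix}_S$ with probability at least $0.9$. Since $s\in S$, a tester using $n$ copies forces
$$d_{\mathrm{TV}}(\mathrm{SW}^n_s,\mathrm Z^n_{a,b})\ge\tfrac23-\big(\tfrac13+0.1\big)>0.2.$$

Suppose that $n\le c_0(s/\epsilon)^{4/3}$, where $c_0\le1/400$. Then $n\le c_0s^2$, because $\epsilon^2s\ge1$. Theorem 4.3 bounds the same distance by $2c_0+250Kc_0^{3/2}+0.01$. For a small enough constant $c_0$, this is a contradiction. ∎

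## 5 Distinguishing two uniform spectra

*Proof of Theorem 1.6.* At least one copy is needed, so let $1\le n\le r^2/(400\Delta)$. Theorem 4.3 with $s=r$, $a=r+\Delta$ and $b=\infty$ gives
$$d_{\mathrm{TV}}(\mathrm{SW}^n_r,\mathrm{SW}^n_{r+\Delta})\le\frac{2n\Delta}{r^2}+0.01<\frac13.$$
By Fact 2.1(2), $n$ copies do not suffice. The matching upper bound is Theorem 1.2(3). ∎

## 6 Rank testing with two-sided error

This section proves Theorem 1.5. For bounded $r$, the theorem follows from Theorem 1.2(2). We may therefore assume that $r$ exceeds a large universal constant.

### 6.1 The tester

Set
$$L=10(r+1),\qquad q=\frac{216\,r}{\epsilon\ln^2r},\qquad B=\min\{L,q\},\qquad n=qB,\qquad\tau=\frac{\ln r}{6\sqrt B}.$$
The rate $n$ has the order claimed in Theorem 1.5, and $\tau\le1$ for large $r$.

**Two-Sided Rank Tester.**

1. Sample $\lambda$ at rate $n$.
2. Reject if $\ell(\lambda)>r$.
3. Reject if $\widehat{f_\tau}(\lambda)>r+r/\ln^2r$. Otherwise accept.

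Step 2 is the test of [OW15], but it is run with too few copies to be sound by itself. Its role is to reject the spectra for which step 3 might have large variance.

Call $x$ *heavy* if there are $r+1$ disjoint intervals $I\subseteq[d]$, each with $\sum_{i\in I}x_i\ge L$. The next lemma adapts the bucketing argument of [OW15, Section 6.1].

**Lemma 6.1.** If $x$ is heavy, then $\Pr[\ell(\lambda)>r]\ge0.9$. If $x$ is not heavy, then
$$\sum_i\min\{x_i,B\}\le B^2\qquad\text{and}\qquad x_{r+1}\le10B.$$

*Proof.* Let each letter $i$ arrive according to an independent Poisson process of rate $x_i$. By Fact 2.1(3), $\ell(\lambda)$ is distributed as the length of a longest strictly decreasing subsequence of the arrivals in $[0,1]$.

Suppose $x$ is heavy. Wait for a letter from the highest interval, then for one from the next highest, and so on. The expected total wait is at most $(r+1)/L=0.1$. By Markov's inequality, all $r+1$ letters arrive by time $1$ with probability at least $0.9$.

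Suppose $x$ is not heavy. If $B=q$, then $\sum_ix_i=B^2$, and $x_{r+1}\le B^2/(r+1)\le10B$.

If instead $B=L$, then $x_{r+1}<L$, since otherwise the first $r+1$ singletons would make $x$ heavy. Give index $i$ the weight $\min\{x_i,L\}$. Scan the indices in order, closing an interval whenever its weight reaches $L$. At most $r$ intervals close. Each has weight below $2L$, and the remainder has weight below $L$. The total weight is thus less than $(2r+1)L\le L^2$. ∎

### 6.2 Proof of Theorem 1.5

If $x$ is not heavy, Lemma 6.1 and Theorem 3.3 give $\mathbf{Var}[\widehat{f_\tau}(\lambda)]=O(r)$. By Chebyshev's inequality,
$$\Pr\left[\Big|\widehat{f_\tau}(\lambda)-\sum_if_\tau(x_i)\Big|\ge\frac r{\ln^2r}\right]=O\left(\frac{\ln^4r}r\right)\le\frac14.\tag{10}$$

**Completeness.** Suppose $\rho$ has rank at most $r$. Then step 2 never rejects, and $x$ is not heavy. Since $f_\tau(0)=0$ and $f_\tau\le1$, we have $\sum_if_\tau(x_i)\le r$. By (10), the tester accepts with probability at least $3/4$.

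**Soundness.** Suppose $\sum_{i>r}x_i\ge\epsilon n$. If $x$ is heavy, step 2 rejects with probability at least $0.9$. Assume that it is not.

Put $t=x_{r+1}\le10B$ and $\sigma=3/\tau^2=108B/\ln^2r$. Our parameters satisfy $\epsilon n=2r\sigma$. By Lemma 3.2, each of the first $r$ eigenvalues contributes at least $t/(t+\sigma)$ to $\sum_if_\tau(x_i)$. Each later eigenvalue contributes at least $x_i/(t+\sigma)$. Therefore
$$\sum_if_\tau(x_i)\ge\frac{rt+\epsilon n}{t+\sigma}=r+\frac{r\sigma}{t+\sigma}\ge r+\frac{108\,r}{10\ln^2r+108}\ge r+\frac{2r}{\ln^2r}.$$
By (10), the tester rejects with probability at least $3/4$.

Cutting the tester off after $12n$ copies, as in Section 2.2, completes the proof. ∎
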